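\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\T}{\mathbb T}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Dt}{{\Delta t}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\SM}[1]{{\bf SM}\S\ref{#1}}
\newcommand{\qed}{\hfill$\square$}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\diag}{diag}

\title{What coupled oscillatory RNNs can compute on unbounded horizons without exploding gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

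\begin{document}
\maketitle

\begin{abstract}
The coupled oscillatory RNN (coRNN) was designed to combine control of gradients with expressivity, but its gradient bounds and its known universality concern bounded time intervals. We determine what it can compute if its hidden state Jacobians stay bounded at all sequence lengths, near all reachable states and for all inputs in a cube. We measure the mean error over uniformly distributed inputs as the length tends to infinity. The tasks that such networks approximate are then exactly the limits of functions of the first few inputs, the last few inputs and a quasi-periodic clock. The obstruction holds for every choice of weights, although it fails for general smooth recurrences with bounded Jacobians. Under the same Jacobian bound, we prove that a network that retains its first inputs under constant padding must have quasi-periodic orbits. Conversely, coRNNs that store inputs in phase differences approximate every $C^1$ task of the above form, together with its input gradients, uniformly over all inputs and all large lengths.
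\end{abstract}

\section{Introduction}
A recurrent neural network (RNN) learns a long time dependency through the Jacobians of late hidden states with respect to early ones. These Jacobians are long matrix products, and their tendency to grow or decay is the \emph{exploding and vanishing gradient problem} (EVGP) \cite{BSF}. Contracting networks exclude growth, but they can only use their most recent inputs \cite{MH}. It is therefore a basic question how much expressivity is compatible with gradients that do not explode.

Rusch and Mishra \cite{RM} proposed networks of damped nonlinear oscillators as a way to have both. They bounded the gradients of the resulting \emph{coRNN} and asked for a universality theorem like the one for echo state networks \cite{GO}. Their bounds apply to $n$ steps of size $\Dt$ with $n\Dt\le1$, whereas $n\Dt$ is $34$ in their noise padded CIFAR-10 experiment and $80$ in their longest adding problem. Universality of neural oscillators was later proved on a bounded time interval, with no constraint on gradients \cite{LRM}. This leaves two questions open. What can a coRNN compute if its gradients are to remain bounded at \emph{all} lengths? And are oscillations needed for it?

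In this article, we answer both questions for inputs that range over a cube, with boundedness understood as in Definition \ref{def:gs}. We characterize the tasks that such networks approximate in asymptotic mean error. They can depend in any way on the two ends of the sequence, but not on its middle. We also show that a lasting memory of the beginning requires sustained oscillations, and that oscillations suffice to provide it. The two impossibility results need no smallness or genericity assumption on the weights.

\section{The RNN and its gradient stable regime}
Let $\sigma=\tanh$ and $U=[0,1]^d$. For inputs $u_n\in U$, the coRNN with $m$ neurons is
\begin{equation}\label{eq:cornn}
\begin{aligned}
y_n&=y_{n-1}+\Dt\,z_n,\\
z_n&=z_{n-1}+\Dt\,\sigma(Wy_{n-1}+\mathcal Wz_{n-1}+Vu_n+b)-\Dt\,\gamma y_{n-1}-\Dt\,\epsilon z_{\bar n},
\end{aligned}
\end{equation}
with $y_0=z_0=0$ and $\bar n=n$ or $\bar n=n-1$. Its scalar output $o_n$ is an affine function of $y_n$. We fix hyperparameters $\gamma,\epsilon,\Dt>0$ with
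\begin{equation}\label{eq:hyp}
\gamma\Dt^2+2\epsilon\Dt<4,
\end{equation}
which holds for all the best performing models in \cite{RM}. Writing $a_n$ for the argument of $\sigma$ and eliminating $z_n$ gives
\begin{equation}\label{eq:two}
y_n=c_1y_{n-1}-c_2y_{n-2}+c_3\sigma(a_n),\qquad y_0=y_{-1}=0.
\end{equation}
Here $(c_1,c_2,c_3)$ is $(2-\epsilon\Dt-\gamma\Dt^2,\,1-\epsilon\Dt,\,\Dt^2)$ if $\bar n=n-1$, and $(2+\epsilon\Dt-\gamma\Dt^2,\,1,\,\Dt^2)/(1+\epsilon\Dt)$ if $\bar n=n$. By \eqref{eq:hyp}, $|c_2|<1$ and $|c_1|<1+c_2$, so the roots of $\zeta^2-c_1\zeta+c_2$ lie in the open unit disc. Hence coRNN belongs to the class
\begin{equation}\label{eq:rnn}
X_n=AX_{n-1}+B\sigma(a_n),\qquad a_n=MX_{n-1}+Vu_n+b,\qquad X_0=0,
\end{equation}
where $X_n\in\R^N$, $a_n\in\R^m$, and \emph{$A$ has spectral radius less than one}. This class also contains the plain and the leaky $\tanh$ RNN.

A \emph{word} is a finite input sequence $w$. We write $|w|$ for its length and $F_w$ for the map that it induces on states. The closure $\cX$ of the set of reachable states $F_w(0)$ is compact, because $\sigma$ is bounded.

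\begin{definition}\label{def:gs}
The RNN \eqref{eq:rnn} is \emph{gradient stable} if there are $C\ge1$ and $\delta>0$ such that
\begin{equation}\label{eq:gs}
\|\nabla F_w(X)\|\le C\quad\text{for all words $w$ and all $X$ with }\dist(X,\cX)\le\delta .
\end{equation}
\end{definition}

\paragraph{Motivation and background.}
Condition \eqref{eq:gs} bounds the factors $\partial X_n/\partial X_k$ of backpropagation through time, which are the quantities estimated in \cite{RM}. It requires neither decay nor summability, and it allows the effects of successive perturbations to accumulate. For general recurrences it does not cause forgetting. A planar state that is rotated by the angle $2\pi u_n$ at step $n$ has orthogonal Jacobians and computes
\begin{equation}\label{eq:sum}
\cos 2\pi(u_1+\dots+u_n),
\end{equation}
in which every input matters equally. Wide $\tanh$ networks imitate this recurrence for as long as we like. To decide whether some exceptional weights do so forever, we have to use the exact form of $\tanh$.

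\paragraph{Related work.}
Bengio et al.\ \cite{BSF} showed that storing information in hyperbolic attractors makes gradients vanish, and Mikhaeil et al.\ \cite{MMD} derived the behavior of gradients from the type of the attractor. Wang et al.\ \cite{WLL} deduced decaying memory from stability under perturbations of the weights. We assume nothing about attractors or such perturbations. The infinite horizon universality theorems of \cite{GO,AOR} concern fading memory targets, which cannot depend on the beginning of a long sequence. Salvador-Pomarol et al.\ \cite{SP} obtain non-vanishing gradient modes for a second-order recurrence in a frozen-time approximation.

The closest work in spirit is that of Park et al.\ \cite{PSS}. They observed that periodic and quasi-periodic attractors carry persistent gradients, proposed to store information in phases, and conjectured that no other mechanism is robust. Phase codes also emerge in trained networks \cite{ZC}. Our construction uses their idea. Our Theorem \ref{thm:osc} points in the direction of their conjecture, with the architecture taking the place of robustness. Controllability of sigmoidal networks has been studied under non-degeneracy conditions on the weights \cite{AD,SS}, which are not available here. Our main tool is Ax's theorem \cite{Ax}, used through dimension counts of the kind familiar from exponential fields \cite{Ki}.

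\section{Rigorous analysis of gradient stable coRNNs}
A \emph{task} is a sequence of integrable functions $\Phi_n:U^n\to\R$, given for all large $n$. With independent inputs that are uniform on $U$, we measure errors by the seminorm
\[
\|\Phi\|=\limsup_{n\to\infty}\E|\Phi_n(u_1,\dots,u_n)|.
\]
Let $\T=\R/\mathbb Z$. We call a task \emph{two-ended} if
\begin{equation}\label{eq:task}
\Phi_n=\phi(u_1,\dots,u_L;\ u_{n-L+1},\dots,u_n;\ n\omega)
\end{equation}
for some integers $L,r$, some $\omega\in\T^r$ and some $C^1$ function $\phi$ on $\R^{2Ld}\times\T^r$. Our main result is the following.

\begin{theorem}\label{thm:main}
Fix hyperparameters satisfying \eqref{eq:hyp}. A task is a limit in $\|\cdot\|$ of outputs of gradient stable coRNNs, of arbitrary widths and weights, if and only if it is a limit in $\|\cdot\|$ of two-ended tasks.
\end{theorem}
The constants in \eqref{eq:gs} may depend on the network. The two implications follow from Theorems \ref{thm:mid} and \ref{thm:univ} below, see \SM{sm:end}.

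\paragraph{On the vanishing gradient problem.}
For $n>2L$, let $\Omega_{n,L}(u)$ be the largest change of $X_n$, in norm, that can be produced by replacing $u_{L+1},\dots,u_{n-L}$ with other elements of $U$.

\begin{theorem}\label{thm:mid}
Every gradient stable RNN of the form \eqref{eq:rnn} satisfies
\[
\lim_{L\to\infty}\ \sup_{n>2L}\ \E\,\Omega_{n,L}=0 .
\]
\end{theorem}
\emph{Sketch of the proof.} The lasting effect of a word is described by an element of a compact group. Suppose that two words of equal length had different effects. Then two copies of the network, fed the same inputs, would preserve a relative displacement that no input could change. We reproduce this displacement by perturbing the biases during a finite time window, in a way that respects all rational linear relations between pre-activations. Ax's theorem shows that, among sufficiently many such windows, one has an effect that the inputs can reproduce as well. This is a contradiction. The full proof is in \SM{sm:key} and \SM{sm:mid}.

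\paragraph{On the necessity of oscillations.}
Theorem \ref{thm:mid} leaves room for a memory of the first inputs. We call an orbit of a map $f$ \emph{quasi-periodic} if, on its closure, $f$ is topologically conjugate to a minimal translation of $\T^r\times\mathbb Z/q\mathbb Z$ with $r,q\ge1$. Such an orbit is never periodic.

\begin{theorem}\label{thm:osc}
Let the RNN \eqref{eq:rnn} be gradient stable, and let $f=F_{\bar u}$ be its update for a constant input $\bar u\in U$. Suppose that there are words $w,w'$ of equal length with
\[
\limsup_{n\to\infty}|f^nF_w(0)-f^nF_{w'}(0)|>0 .
\]
Then every neighborhood of $\cX$ contains a quasi-periodic orbit of $f$.
\end{theorem}
\emph{Sketch of the proof.} The iterates of $f$ accumulate on a compact abelian group, which acts on a Lipschitz retract containing a continuum. An averaging and degree argument yields uncountably many points whose orbits are periodic or quasi-periodic. Only countably many of them can be periodic. The full proof is in \SM{sm:osc}.

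\paragraph{Universality with stable gradients.}
The converse holds in the worst case over inputs, and it includes the gradients.

\begin{theorem}\label{thm:univ}
Fix hyperparameters satisfying \eqref{eq:hyp}, a two-ended task $\Phi$ and $\eta>0$. There are a gradient stable coRNN and an integer $n_0$ such that
\[
|o_n-\Phi_n|+\sum_{k=1}^n\left|\frac{\partial o_n}{\partial u_k}-\frac{\partial\Phi_n}{\partial u_k}\right|\le\eta
\qquad\text{for all }n\ge n_0\text{ and all }u\in U^n .
\]
\end{theorem}
Thus one network serves all large lengths. Its Jacobians do not explode, and its gradients with respect to the first inputs stay within $\eta$ of those of the task.

\emph{Sketch of the proof.} The velocity weight $\mathcal W$ can turn a single neuron into a self-sustained oscillator. Transient pulses write the first inputs into the phase differences of identical oscillators. The pulses decay exponentially, so all later inputs together have a small effect on these phases. A final group of neurons decodes them. The full proof is in \SM{sm:univ}.

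\section{Consequences for learning tasks}
\paragraph{Noise padded classification.}
In the noise padded CIFAR-10 experiment of \cite{RM}, the first $32$ inputs carry an image and the rest are noise. Any $C^1$ score of the image is a two-ended task. By Theorem \ref{thm:univ}, one gradient stable coRNN approximates the score and its gradient for every sufficiently long padding, even an adversarial one. By Theorem \ref{thm:osc}, any gradient stable network \eqref{eq:rnn} that keeps two images apart under constant padding has quasi-periodic orbits, although the task contains no oscillation.

\paragraph{Running sums.}
The task \eqref{eq:sum} has conditional mean zero given all inputs but one. Theorem \ref{thm:mid} therefore gives $\E[o_n\Phi_n]\to0$ for every gradient stable network \eqref{eq:rnn}. Its mean square error is asymptotically at least $1/2$, which is the error of the zero predictor. The adding problem is not covered by this argument, because its rare markers are not typical of uniform inputs.

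\section{Discussion}
We have characterized the expressivity of gradient stable coRNNs on unbounded horizons, in mean error over inputs from a cube. The results support the design principle of \cite{RM}: within the gradient stable networks \eqref{eq:rnn}, a permanent memory under constant padding requires oscillations, and oscillators give a universal memory of the first inputs. They also show its limit, since no choice of weights extends this memory to the middle of a typical sequence.

The results are qualitative, and we give no rates in terms of the width. It matters that \eqref{eq:gs} holds on a whole cube of inputs, as bistable networks can simulate automata on a finite alphabet. Condition \eqref{eq:gs} bounds each term of the gradient with respect to a weight, but the sum of these terms may grow linearly in $n$. The networks in Theorem \ref{thm:univ} use tied weights. We do not claim that they satisfy the weight bounds of \cite{RM}, that they tolerate perturbations of the weights, or that training finds them. It would be interesting to know whether Theorem \ref{thm:mid} extends to gated architectures.

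\newpage
\appendix
\begin{center}
{\bf Supplementary Material for:}\\
What coupled oscillatory RNNs can compute on unbounded horizons without exploding gradients
\end{center}

\section{Preliminaries}\label{sm:pre}
\paragraph{The semigroup of a gradient stable RNN.}
Let $K$ be the closure of the set of points $F_w(X)$, where $w$ may be empty and $\dist(X,\cX)\le\delta/(2C)$. Each $F_w$ preserves $\cX$ and is $C$-Lipschitz on balls of radius $\delta$ centered in $\cX$. So $K$ lies within $\delta/2$ of $\cX$. It is compact and invariant, and it contains $\cX$ in its interior. The maps $F_w|_K$ have a common Lipschitz constant $C_1$, since $K$ is bounded and \eqref{eq:gs} holds on the segment between any two of its points at distance at most $\delta/2$.

By the Arzel\`a--Ascoli theorem, the uniform closure $S$ of $\{F_w|_K:|w|\ge1\}$ is a compact topological semigroup under composition. Its elements are $C_1$-Lipschitz and preserve $\cX$. We use two standard facts about compact semigroups \cite{Nu}.
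\begin{itemize}
\item[(S1)] There is an idempotent $e\in S$ such that $G=eSe$ is a compact group with identity $e$. We write $[s]=ese\in G$.
\item[(S2)] For $f\in S$, the limit points of $(f^n)$ form a compact abelian group $G_f$. Its identity $P$ commutes with $f$, and the powers of $fP$ are dense in $G_f$. In particular, $f^n-f^nP\to0$ uniformly.
\end{itemize}

\paragraph{Ax's theorem.}
Let $\F$ be a field of characteristic zero. Let $\cD$ be a finite-dimensional $\F$-vector space of derivations of $\F$, with common kernel $\F_0$. Suppose that $b_1,\dots,b_r\in\F$ are $\Q$-linearly independent modulo $\F_0$, and that $E_i\in\F^\times$ satisfy $DE_i=E_iDb_i$ for all $D\in\cD$. Then
\begin{equation}\label{eq:ax}
\trdeg(\F/\F_0)\ge r+\dim\cD .
\end{equation}
Theorem 3 of \cite{Ax} states this for the subfield $\F_0(b,E)$, with the rank of $(Db_i)$ in place of $\dim\cD$. The form \eqref{eq:ax} follows, because the elements of $\cD$ that annihilate all $b_i$ are derivations of $\F$ over $\F_0(b,E)$.

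\section{A controllability result for arbitrary weights}\label{sm:key}
In this section the network \eqref{eq:rnn} starts at an arbitrary state $X_0=p$. We regard $X_t$ and $a_t$ as analytic functions of the inputs. For a finitely supported sequence $q=(q_t)_{t\ge1}$ in $\Q^m$, set
\[
H_q(p,u)=\sum_t q_t\cdot a_t .
\]
We call $q$ a \emph{relation} at $p$ if $H_q(p,u)$ does not depend on $u$. The relations form a $\Q$-vector space $\cR(p)$. Given $\ell$, we call $q$ \emph{late} if $q_t=0$ for $t\le\ell$. The \emph{shift} of $q$ by $\tau$ is obtained by prepending $\tau$ zeros.

\begin{proposition}\label{prop:key}
Let $\ell,\tau\ge1$ and $\xi_0\in\R^N$. Assume the following.
\begin{itemize}
\item[(H1)] For every $t\ge1$, the columns of $\partial X_{t+\ell}/\partial(u_1,\dots,u_t)$ are combinations, with meromorphic coefficients, of the columns of $\partial X_{t+\ell}/\partial(u_{t+1},\dots,u_{t+\ell})$.
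\item[(H2)] The shift by $\tau$ of every late relation is a relation.
\item[(H3)] Every late relation $q$ satisfies $\nabla_pH_q(p,u)\,\xi_0=0$ for all $u$.
\item[(H4)] The matrices $\partial X_n/\partial X_t$ are uniformly bounded for inputs in $U$.
\end{itemize}
Let $\xi_n=(\partial X_n/\partial X_0)\xi_0$, and let $T_n$ be the column space of $\partial X_n/\partial(u_1,\dots,u_n)$. Then $\dist(\xi_n,T_n)\to0$ for almost every input sequence in $U$.
\end{proposition}

\noindent\emph{Proof.}
For a set $I$ of times, let $\cL_I$ be the $\Q$-span of the components of the $a_t$, $t\in I$, modulo real constants. Put $\cL=\cL_{[1,\infty)}$. Consider an analytic function of $X_{t+\ell}$ and the later inputs. By (H1), if it does not depend on $u_{t+1},\dots,u_{t+\ell}$, then it does not depend on $u_1,\dots,u_t$ either. Hence
\begin{equation}\label{eq:sep}
\cL_{[1,t]}\cap\cL_{(t+\ell,\infty)}=0 .
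\end{equation}
We identify a $\Q$-linear map $\beta:\cL\to\R$ with the sequence $\beta_t=\beta(a_t)\in\R^m$, and call such sequences \emph{admissible}. They are exactly the sequences annihilated by all relations. With $\Sigma_t=\diag\sigma'(a_t)$, the first order effect of adding $\beta_t$ to the bias at each time $t$ is
\[
Z_n(\beta)=\sum_{t\le n}\frac{\partial X_n}{\partial X_t}B\Sigma_t\beta_t .
\]
Fix an input sequence $u^*$ in $U$ at which every matrix $\partial X_n/\partial u$ has its generic rank. Almost every sequence has this property.

\paragraph{Step 1: derivations.}
Fix $n$. Choose rational combinations $b_1,\dots,b_r$ of pre-activations that form a basis of $\cL_{[1,n]}$, scaled so that all components of $a_1,\dots,a_n$ have integer coordinates. Put $E_i=\exp b_i$ and
\[
\F=\R(u_1,\dots,u_n,E_1,\dots,E_r).
\]
The components of $\sigma(a_t)$ are rational in $E$. Since $X_t$ and $a_t$ are affine in the inputs and in these activations, their components lie in $\F$. The input derivatives $\partial/\partial u_t^i$ preserve $\F$. Applying \eqref{eq:ax} to their span shows that the $nd+r$ generators of $\F$ are algebraically independent over $\R$.

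All derivations below are derivations of $\F$ over $\R$. For such a $D$, define $\Q$-linear maps $\lambda_D,\beta_D:\cL_{[1,n]}\to\F$ by
\[
\lambda_D(b_i)=DE_i/E_i,\qquad \beta_D(a)=\lambda_D(a)-Da .
\]
Input derivatives have $\beta_D=0$. In general $D\sigma(a_t)=\Sigma_t\lambda_D(a_t)$, so
\begin{equation}\label{eq:var}
\begin{aligned}
DX_t&=A\,DX_{t-1}+B\Sigma_t\lambda_D(a_t)\\
&=(A+B\Sigma_tM)DX_{t-1}+B\Sigma_t\big(V\,Du_t+\beta_D(a_t)\big).
\end{aligned}
\end{equation}
By algebraic independence, for every $\Q$-linear $\lambda:\cL_{[1,n]}\to\F$ there is a unique derivation $D_\lambda$ with $D_\lambda u=0$ and $\lambda_{D_\lambda}=\lambda$. By \eqref{eq:var},
\begin{equation}\label{eq:DZ}
D_\lambda X_t=Z_t(\beta_{D_\lambda}),\qquad t\le n .
\end{equation}
If $\beta_{D_\lambda}=0$, then $D_\lambda$ annihilates all $X_t$, hence all $a_t$, and so $\lambda=0$. Thus the $\F$-linear map $\lambda\mapsto\beta_{D_\lambda}$ is a bijection of $\mathrm{Hom}_\Q(\cL_{[1,n]},\F)$.

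\paragraph{Step 2: reproducing $\xi_n$ by biases.}
We claim that for all $\eta>0$ and $t_1\ge1$ there is an admissible $\beta$, with finite support in $(t_1,\infty)$, such that
\begin{equation}\label{eq:rep}
\limsup_{n\to\infty}|Z_n(\beta)-\xi_n|\le\eta\qquad\text{at }u^* .
\end{equation}
All functions in this step are evaluated at $u^*$. By (H3), the assignment $a_t\mapsto M\xi_{t-1}$ defines a $\Q$-linear map on $\cL_{(\ell,\infty)}$. By \eqref{eq:sep}, there is an admissible $\lambda$ with $\lambda_t=0$ for $t\le t_1$ and $\lambda_t=M\xi_{t-1}$ for $t>t_1+\ell$. Let
\[
\zeta_0=0,\qquad \zeta_t=A\zeta_{t-1}+B\Sigma_t\lambda_t,\qquad \bar\beta_t=\lambda_t-M\zeta_{t-1}.
\]
For every $n\ge t$, these are the values at $u^*$ of $D_\lambda X_t$ and $\beta_{D_\lambda}(a_t)$. Hence $\bar\beta$ is admissible and $\zeta_n=Z_n(\bar\beta)$. Also $\bar\beta_t=0$ for $t\le t_1$. For $t>t_1+\ell$ we have
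\[
\xi_t-\zeta_t=A(\xi_{t-1}-\zeta_{t-1}),\qquad \bar\beta_t=M(\xi_{t-1}-\zeta_{t-1}).
\]
So $\xi_t-\zeta_t$ and $\bar\beta_t$ decay exponentially. By (H4), it remains to approximate $\bar\beta$ in $\ell^1$ by finitely supported admissible sequences that vanish up to time $t_1$.

By (H2), the late relations form a module over $\Q[z]$, where $z$ is the shift by $\tau$. This is a submodule of a free module of rank $m\tau$, so it is finitely generated. The late relations have finite codimension in $\cR(p)$. Therefore $\cR(p)$ is spanned by finitely many relations together with the shifts, by all multiples of $\tau$, of finitely many others.

Let $t_2$ be a large multiple of $\tau$. By \eqref{eq:sep}, some admissible $\beta$ equals $\bar\beta$ for $t\le t_2$ and vanishes for $t>t_2+\ell$. Its values at the $\ell$ intermediate times are constrained only by those spanning relations whose support meets these times. This is a solvable linear system. For large $t_2$ its matrix does not depend on $t_2$, and its right side is a fixed linear function of a fixed number of values $\bar\beta_{t_2},\bar\beta_{t_2-1},\dots$. Its solution of least norm therefore tends to zero as $t_2\to\infty$. This proves the claim.

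\paragraph{Step 3: reproducing biases by inputs.}
Fix $n>\ell$. Let $T\subset\F^N$ be the $\F$-span of the columns of $\partial X_n/\partial u$, and put $\rho=\dim T$. Let $\cD$ be the space of $\F$-combinations of input derivatives that annihilate $X_n$, so that $\dim\cD=nd-\rho$. Let $\F_0$ be the common kernel of $\cD$. Let $\cL_0\subset\cL_{[1,n]}$ consist of the classes annihilated by $\cD$, and put $r_0=\dim\cL_0$.

By (H1), each input derivative at a time $t\le n-\ell$ differs from an element of $\cD$ by a combination of input derivatives at times after $n-\ell$. The coefficients may be taken in $\F$, since all the columns have entries in $\F$. It follows that $\cL_0\cap\cL_{[1,n-\ell]}=0$, and hence
\begin{equation}\label{eq:r0}
r_0\le m\ell .
\end{equation}
We claim that every derivation $D$ satisfies
\begin{equation}\label{eq:comp}
\beta_D|_{\cL_0}=0\quad\Longrightarrow\quad DX_n\in T .
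\end{equation}
Apply \eqref{eq:ax} to $\cD$ and to integer combinations of the $b_i$ that form a basis of a complement of $\cL_0$. This gives $\trdeg(\F/\F_0)\ge r-r_0+nd-\rho$, and so
\[
\trdeg(\F_0/\R)\le r_0+\rho .
\]
The field $\F_0$ contains the components of $X_n$. It also contains $a$ and $\exp a$ whenever $a$ is an integer combination of the $b_i$ with class in $\cL_0$. Thus the pair $(DX_n,\beta_D|_{\cL_0})$ depends only on $D|_{\F_0}$, and these pairs form an $\F$-vector space of dimension at most $r_0+\rho$. By Step 1, its projection to the second component has rank $r_0$. So the kernel of this projection has dimension at most $\rho$. The kernel contains $T\times\{0\}$, which comes from the input derivatives, and therefore equals it. This proves \eqref{eq:comp}.

\paragraph{Step 4: saturation.}
Let $\eta>0$ and $J=N+2m\ell+1$. By Step 2, choose admissible $\beta^1,\dots,\beta^J$ satisfying \eqref{eq:rep}, supported in finite intervals $I_1,\dots,I_J$ with $\min I_{j+1}>\max I_j+\ell$. Fix $n>\max I_J$, and put
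\[
Y_j=\big(D_{\beta^j}X_n,\ D_{\beta^j}|_{\cL_0},\ \beta^j|_{\cL_0}\big)\in\F^{N+2r_0}.
\]
The third block of $Y_j$ is constant. By the first line of \eqref{eq:var}, the entries of the other two blocks are real linear combinations of the functions $\sigma'(a_t^i)$ with $t\in I_j$ and $a_t^i$ non-constant. By \eqref{eq:r0}, some $Y_j$ lies in the $\F$-span $\mathcal Y$ of $Y_1,\dots,Y_{j-1}$.

By \eqref{eq:sep}, there is a $\Q$-linear $\mu:\cL\to\R$ that vanishes on $\cL_{I_1\cup\dots\cup I_{j-1}}$ and is injective on $\cL_{I_j}$. For real $s$, the substitution $E_i\mapsto\exp(s\mu(b_i))E_i$ defines an automorphism of $\F$ over $\R(u)$. It sends $\sigma'(a_t^i)$ to $\sigma'(a_t^i+s\mu(a_t^i))$. It fixes $Y_1,\dots,Y_{j-1}$, so it maps $Y_j$ into $\mathcal Y$. As $s\to\infty$, the images of $Y_j$ converge pointwise to $(0,0,\beta^j|_{\cL_0})$. Membership in $\mathcal Y$ is expressed by the vanishing of minors, so this limit also lies in $\mathcal Y$.

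Consequently, some $\F$-combination $D'$ of $D_{\beta^1},\dots,D_{\beta^{j-1}}$ satisfies
\[
D'X_n=0,\qquad \beta_{D'}|_{\cL_0}=\beta^j|_{\cL_0}.
\]
By Step 1, there is a derivation $D$ with $Du=0$ and $\beta_D=\beta^j$. Now \eqref{eq:DZ} and \eqref{eq:comp} give $Z_n(\beta^j)=(D-D')X_n\in T$. Since the rank at $u^*$ is generic, $Z_n(\beta^j)\in T_n$ at $u^*$.

The index $j$ may depend on $n$, but the list $\beta^1,\dots,\beta^J$ does not. So \eqref{eq:rep} yields $\limsup_n\dist(\xi_n,T_n)\le\eta$, and $\eta$ was arbitrary. \qed

\section{Proofs of Theorems \ref{thm:mid} and \ref{thm:main}}\label{sm:mid}
\subsection{The lasting effect of a word depends only on its length}
\begin{proposition}\label{prop:len}
Let \eqref{eq:rnn} be gradient stable and let $e$ be as in (S1). If $x\in e\cX$ and $|w_0|=|w_1|$, then $[F_{w_0}]x=[F_{w_1}]x$.
\end{proposition}

\noindent\emph{Proof.}
Suppose that the two points differ. For $\theta\in[0,1]$, put
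\[
w_\theta=(1-\theta)w_0+\theta w_1,\qquad g_\theta=[F_{w_0}]^{-1}[F_{w_\theta}]\in G .
\]
Then $\theta\mapsto g_\theta x$ is a Lipschitz curve from $x$ to a different point.

Let $\Gamma\subset S\times S$ be the closure of the set of pairs $(F_v,F_{v'})$ with $|v|=|v'|\ge1$. It is a semigroup containing the diagonal. The set $G_0=\{g\in G:(e,g)\in\Gamma\}$ is a closed subsemigroup of a compact group, and is therefore a compact group. Multiplying $(F_{w_0},F_{w_\theta})$ by $[F_{w_0}]^{-1}$ on the left and by $e$ on the right shows that $g_\theta\in G_0$.

We run two copies of the network with common inputs. This \emph{doubled network} is again of the form \eqref{eq:rnn}, and $S$ acts diagonally on $K\times K$. We start it on the Lipschitz curve
\[
p_s(\theta)=(sx,\ sg_\theta x),\qquad s\in S .
\]
We will choose $s$ and $\theta$ so that Proposition \ref{prop:key} applies with $\xi_0=p_s'(\theta)$, while its conclusion fails. Hypothesis (H4) follows from \eqref{eq:gs}.

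\paragraph{A conserved quantity.}
The function $d_G(X,X')=\max_{g\in G}|gX-gX'|$ is Lipschitz on $K\times K$. For $X\in eK$ we have $gsX=g[s]X$. Hence, for every word $w$,
\begin{equation}\label{eq:cons}
d_G(F_wp_s(\theta))=d_G(x,g_\theta x)=:\varphi(\theta).
\end{equation}
The function $\varphi$ is Lipschitz and $\varphi(0)=0<\varphi(1)$. So $\varphi'\ne0$ on a set of positive measure.

\paragraph{(H1) holds at every $p=p_s(\theta)$.}
Let $\rho$ be the largest rank of $\partial X_n/\partial u$ over all $n$ and all real inputs, starting from $p$. Let it be attained at a word $w_*$ of length $\ell_0$. The rank at $w_*$ is at least $\rho$ for all starting points in an open neighborhood $O$ of $p$.

For each $s'\in S$, the element $s[s's]^{-1}\in S$ maps $s'p$ to $p$. So some word leads from $s'p$ into $O$. Since $Sp$ is compact, the lengths of these words can be bounded by some $\ell_1$.

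Given $t\ge1$, we can thus reach $O$ at a time $t'\in[t,t+\ell_1]$ and then apply $w_*$. Hence the columns of $\partial X_{t'+\ell_0}/\partial u$ that belong to the last $\ell_0$ inputs have generic rank $\rho$. By the maximality of $\rho$, they span all the columns. Multiplying by $\partial X_{t+\ell}/\partial X_{t'+\ell_0}$ gives (H1) with $\ell=\ell_0+\ell_1$.

\paragraph{(H2) holds for a suitable $s$ and almost every $\theta$.}
We first show that $\cR(p)$ takes only countably many values on $K\times K$. Fix a closed cube containing $K\times K$. The set $\mathcal Z_q$ of its points at which $q$ is a relation is the common zero set of the analytic functions $H_q(\cdot,u)-H_q(\cdot,0)$. The ring of functions that are real-analytic near a closed cube is Noetherian \cite{Fr}. Hence $\mathcal Z(p)=\bigcap_{q\in\cR(p)}\mathcal Z_q$ is an intersection of finitely many sets $\mathcal Z_q$. There are countably many such intersections, and $\cR(p)=\{q:\mathcal Z_q\supset\mathcal Z(p)\}$. So the level sets of $\cR$ form a countable Borel partition of $K\times K$.

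Call $p$ \emph{recurrent} if, for some $\tau\ge1$, the words $v\in U^\tau$ with $\cR(F_vp)=\cR(p)$ have positive measure. The Markov chain $s\mapsto F_us$ on the compact space $S$, with $u$ uniform, has a stationary probability measure. For each $\theta$, the image of this measure under $s\mapsto p_s(\theta)$ is stationary for the doubled network. By Poincar\'e recurrence, applied to each cell of the partition, $p_s(\theta)$ is recurrent for almost every $s$. By Fubini's theorem, we can fix $s$ such that $p(\theta)=p_s(\theta)$ is recurrent for almost every $\theta$.

Let $p=p(\theta)$ be recurrent, and let $q\in\cR(p)$ be late. Then $H_q(F_vp,u)$ is independent of $u$ for a set of $v\in U^\tau$ of positive measure, and hence for all $v$ by analyticity. Along the trajectory from $p$ with inputs $(v,u)$, it is a function of $X_{\tau+\ell}$ and the later inputs. By (H1), it is therefore independent of $v$ as well. This says that the shift of $q$ by $\tau$ is a relation at $p$, which is (H2).

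\paragraph{(H3) holds for almost every $\theta$.}
For each $q$, let $\Lambda_q$ be the set of $\theta$ for which there is a $\tau\ge1$ such that all shifts of $q$ by multiples of $\tau$ lie in $\cR(p(\theta))$. We claim that, for fixed $u$, the function $\theta\mapsto H_q(p(\theta),u)$ is constant on $\Lambda_q$.

Let $\theta\in\Lambda_q$ and $g\in G_0$. The pair $(s[s]^{-1},\,sg[s]^{-1})$ lies in $\Gamma$, so it is a limit of pairs $(F_{v_i},F_{v_i'})$ with $|v_i|=|v_i'|$. Its first member fixes $p(\theta)$, and its second maps $p(\theta)$ to $(sgx,sgg_\theta x)$. The maps $F_{v_i}^\tau$ and $F_{v_i'}F_{v_i}^{\tau-1}$ come from words of the same length, which is a multiple of $\tau$. So $H_q(\cdot,u)$ takes the same value at their images of $p(\theta)$. In the limit,
\[
H_q(p(\theta),u)=H_q\big((sgx,sgg_\theta x),u\big).
\]
The two copies do not interact, so $H_q((X,X'),u)=h_1(X)+h_2(X')$ for some functions $h_1,h_2$. Integrating over $g$ with the Haar measure of $G_0$, and using $g_\theta\in G_0$, we get
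\[
H_q(p(\theta),u)=\int_{G_0}\big(h_1(sgx)+h_2(sgx)\big)\,dg .
\]
The right side does not depend on $\theta$, which proves the claim.

Discard the isolated points of all the sets $\Lambda_q$, which form a countable set. Take any remaining $\theta$ at which $p(\theta)$ is recurrent and $\xi_0=p'(\theta)$ exists. By (H2), $\theta\in\Lambda_q$ for every late relation $q$ at $p(\theta)$. Differentiating along $\Lambda_q$ gives (H3).

\paragraph{Contradiction.}
Choose such a $\theta$ with $\varphi'(\theta)\ne0$. Let $w$ be an interior point of $U^n$ and let $\dot w\in\R^{nd}$. By \eqref{eq:cons}, $d_G(F_{w+h\dot w}\,p(\theta+h))=\varphi(\theta+h)$ for small $h$. Taking difference quotients yields
\[
|\varphi'(\theta)|\le\mathrm{Lip}(d_G)\,\Big|\xi_n+\frac{\partial X_n}{\partial u}\dot w\Big| .
\]
So $\dist(\xi_n,T_n)$ is bounded below, uniformly in $n$ and $w$. This contradicts Proposition \ref{prop:key}. \qed

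\subsection{Proof of Theorem \ref{thm:mid}}
Let $\eta>0$. Since $e\in S$, there are an integer $k$ and a set $O\subset U^k$ of measure $\nu>0$ such that $\sup_K|F_v-e|\le\eta$ for $v\in O$. With probability at least $1-2(1-\nu)^{\lfloor L/k\rfloor}$, the first $L$ inputs contain a word $v\in O$ and the last $L$ inputs contain a word $v'\in O$. On this event,
\[
X_n=F_{w_3}F_{v'}F_{w_2}F_vF_{w_1}(0),
\]
and all the inputs to be replaced belong to $w_2$. This state is within $2C_1\eta$ of $F_{w_3}[F_{w_2}]eF_{w_1}(0)$. By Proposition \ref{prop:len}, the latter depends on $w_2$ only through its length. Therefore, for every $n>2L$,
\[
\E\,\Omega_{n,L}\le4C_1\eta+2(1-\nu)^{\lfloor L/k\rfloor}\operatorname{diam}\cX .
\]
Let $L\to\infty$ and then $\eta\to0$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sm:end}
Sufficiency follows from Theorem \ref{thm:univ}. For necessity, it is enough to approximate the output of one gradient stable network by two-ended tasks.

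Fix $\bar u\in U$ and put $f=F_{\bar u}$. Let $w$ and $w'$ denote the first and the last $L$ inputs. By Theorem \ref{thm:mid}, replacing $X_n$ by $F_{w'}f^{n-2L}F_w(0)$ changes the output arbitrarily little in $\|\cdot\|$ if $L$ is large. By (S2), we may further replace $f$ by $g=fP$. The resulting output is a fixed continuous function of $(w,w',g^n)\in U^{2L}\times G_f$.

By the Stone--Weierstrass theorem, this function is a uniform limit of polynomials in $w$, $w'$ and finitely many characters of $G_f$. A character evaluated at $g^n$ has the form $\exp(2\pi i n\omega_j)$. So the real parts of these polynomials are two-ended tasks. \qed

\section{Proof of Theorem \ref{thm:osc}}\label{sm:osc}
\paragraph{Periodic points.}
We first note that $f$ has at most countably many periodic points. Otherwise, for some $\tau$, the analytic set $\{X:f^\tau(X)=X\}$ is not discrete, and it contains a non-constant analytic arc. Along this arc,
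\[
X=(I-A^\tau)^{-1}\sum_{t=1}^\tau A^{\tau-t}B\sigma(a_t).
\]
Choose $b_1,\dots,b_r$ as in Step 1 of \SM{sm:key}, now as functions on the arc. The field $\R(\exp b_1,\dots,\exp b_r)$ contains $X$, hence all $a_t$ and all $b_i$. Since $X$ is not constant, $r\ge1$. By Theorem 3 of \cite{Ax}, applied to the derivative along the arc, this field has transcendence degree at least $r+1$. That is impossible.

It therefore suffices to find, arbitrarily near $\cX$, uncountably many points whose orbits are periodic or quasi-periodic. The argument is modeled on results that exclude small transformation groups of manifolds \cite{Ne,RS}. These do not apply directly, because $PK$ need not be a manifold.

\paragraph{A disc of maximal rank.}
Let $P$ and $G_f$ be as in (S2). By hypothesis, $PF_w(0)\ne PF_{w'}(0)$. Since $U^{|w|}$ is connected, $P\cX$ contains a connected set with more than one point. Let $x$ belong to it. As $P$ fixes $P\cX$ pointwise, $P$ is not constant on any ball $B(x,r)$.

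The essential supremum of the rank of $\nabla P$ on $B(x,r)$ is thus a positive integer, and it is non-decreasing in $r$. Choose $r_0$, as small as we like, such that $B(x,r_0)\subset K$ and this integer has the same value $k$ for all $r\le r_0$.

Take a point $x_0$ close to $x$ at which $P$ is differentiable with rank $k$. Choose linear maps $\iota:\R^k\to\R^N$ and $\pi:\R^N\to\R^k$ with $\pi\nabla P(x_0)\iota=I$. Put $\alpha(t)=P(x_0+\iota t)$ on the disc $\mathbb D=\{t\in\R^k:|t|\le r\}$. For small $r$ we have
\[
\alpha(\mathbb D)\subset B(x,r_0/4),\qquad |\pi\alpha(t)-\pi\alpha(0)-t|\le r/4 .
\]

\paragraph{Averaging over a small subgroup.}
Intersecting the kernels of finitely many characters gives closed subgroups $H\subset G_f$ such that $G_f/H$ is a Lie group and all elements of $H$ are as close to $P$ as we like. With the Haar measure of $H$, put
\[
\psi=\int_H\pi h\,dh,\qquad c_h(s,t)=(1-s)\alpha(t)+s\,h\alpha(t),\qquad h\in H,\ s\in[0,1].
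\]
The map $\psi:K\to\R^k$ is Lipschitz and uniformly close to $\pi P$. It satisfies $\psi h=\psi$ for all $h\in H$, including $h=P$. We choose $H$ so small that all $c_h$ take values in $B(x,r_0/2)$ and
\[
|\psi c_h(s,t)-\pi\alpha(0)-t|\le r/2 .
\]
Let $Y$ be the open ball of radius $r/2$ about $\pi\alpha(0)$. Then $\psi c_h$ maps $[0,1]\times\partial\mathbb D$ outside $Y$, and $\psi\alpha$ has degree one over $Y$. By the area formula, for almost every $y\in Y$ the fiber $(\psi\alpha)^{-1}(y)$ is finite and the signed measure
\[
\nu_y=\sum_{\psi\alpha(t)=y}\operatorname{sign}\det\nabla(\psi\alpha)(t)\ \delta_{\alpha(t)}
\]
is well defined, with total mass one.

\paragraph{The measures $\nu_y$ are invariant.}
Fix $h\in H$ and a smooth function $\chi$ on $\R^N$. For small $v\in\R^N$, consider the Lipschitz maps
\[
\Psi_v=(\chi,\psi)\circ P\circ(c_h+v):[0,1]\times\mathbb D\to\R^{k+1}.
\]
By Fubini's theorem and the choice of $k$, for almost every $v$ the map $P\circ(c_h+v)$ has rank at most $k$ almost everywhere. The same then holds for $\Psi_v$, so $\det\nabla\Psi_v=0$. Jacobian determinants converge weakly under uniform convergence with bounded Lipschitz constants. Hence $\det\nabla\Psi_0=0$ almost everywhere.

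For $\kappa\in C_c^\infty(Y)$, apply Stokes' theorem to the pullback by $\Psi_0$ of the form $z_0\,\kappa(z_1,\dots,z_k)\,dz_1\wedge\dots\wedge dz_k$. The interior and the lateral boundary contribute nothing. Since $\psi h\alpha=\psi\alpha$, we obtain
\[
0=\int_{\mathbb D}\big(\chi(h\alpha)-\chi(\alpha)\big)\,\kappa(\psi\alpha)\det\nabla(\psi\alpha)\,dt
=\int_Y\kappa(y)\int(\chi\circ h-\chi)\,d\nu_y\,dy .
\]
Let $h$ and $\chi$ run through countable dense sets. It follows that $\nu_y$ is $H$-invariant for almost every $y\in Y$. The elements of $H$ are injective on $PK$, so they permute the support of $\nu_y$, which is a non-empty finite subset of $\psi^{-1}(y)$. Thus uncountably many points of $\alpha(\mathbb D)$ have a finite $H$-orbit.

\paragraph{Conclusion.}
Choose such a point $x'$ that is not periodic. The closure of its orbit is $G_fx'$, which we identify with the quotient of $G_f$ by the stabilizer of $x'$. The map $f$ acts on it by a minimal translation. In this compact abelian group, the image of $H$ is finite and the quotient by that image is a Lie group. So its dual is finitely generated, and the group is $\T^{r'}\times\mathbb Z/q\mathbb Z$, where the finite factor is cyclic by minimality. Since $x'$ is not periodic, $r'\ge1$. Finally, the orbit of $x'$ stays within $C_1r_0$ of the orbit of $x$, which lies in $\cX$. \qed

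\section{Proof of Theorem \ref{thm:univ}}\label{sm:univ}
After rescaling $y$, we may take $c_3=1$ in \eqref{eq:two}. The pre-activation of each neuron at time $n$ can be any affine function of $(y_{n-1},y_{n-2},u_n)$. We call such a function a \emph{signal}. We will use the following elementary fact. Products of consecutive matrices of the form
\begin{equation}\label{eq:tri}
\begin{pmatrix}1&0\\ p_n&q_n\end{pmatrix}+\mathcal E_n,\qquad \sup_n|p_n|<\infty,\quad \sup_n|q_n|<1,\quad \sum_n\|\mathcal E_n\|<\infty,
\end{equation}
are bounded in terms of these three quantities. This is clear when $\mathcal E_n=0$, and the general case follows from the discrete Gronwall inequality.

\subsection{A single neuron with an exact phase}
\begin{lemma}\label{lem:osc}
There is an open interval $I$ such that, for almost every $\alpha\in I$, there are weights $w_1,w_2$ with the following property. The map
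\[
f(y,y')=\big(c_1y-c_2y'+\sigma(w_1y+w_2y'),\ y\big)
\]
has an invariant annulus in $Q=\{|y'|<1,\ |y-c_1y'|<1\}$, with $C^2$ coordinates $(\Theta,r)\in\T\times[-1,1]$ in which
\[
f(\Theta,r)=(\Theta+\alpha,\ R(\Theta,r)),\qquad R(\Theta,0)=0,\qquad \sup|\partial_rR|<1 .
\]
\end{lemma}

\noindent\emph{Proof.}
Put $w_1=2\rho\cos\vartheta-c_1$ and $w_2=c_2-\rho^2$, so that $\nabla f(0)$ has eigenvalues $\rho e^{\pm i\vartheta}$. Let $\vartheta$ range over a small compact interval in $(0,\pi/2)$ about an irrational multiple of $\pi$. At $\rho=1$, set $\lambda=e^{i\vartheta}$ and write $(y,y')=2\operatorname{Re}(\zeta,\bar\lambda\zeta)$. In this coordinate the map is
\[
\zeta\mapsto\lambda\zeta-\frac{\lambda\,(\mu\zeta+\bar\mu\bar\zeta)^3}{6i\sin\vartheta}+O(|\zeta|^5),\qquad \mu=\lambda-c_1+c_2\bar\lambda .
\]
Since $\operatorname{Im}\mu=(1-c_2)\sin\vartheta$, the coefficient $c$ of $\zeta^2\bar\zeta$ satisfies
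\[
\operatorname{Re}(\bar\lambda c)=-\tfrac12|\mu|^2(1-c_2)<0 .
\]
So the Neimark--Sacker bifurcation at $\rho=1$ is supercritical. For $\rho>1$ close to $1$, it produces a normally attracting invariant circle of class $C^6$ near the origin, which depends continuously on $\vartheta$ \cite{Io,HPS}. Its rotation number tends to $\vartheta/2\pi$ as $\rho\downarrow1$, uniformly in $\vartheta$. For fixed $\rho$ close to $1$, the rotation numbers therefore cover an interval $I$.

By Herman's theorem \cite{He}, for almost every $\alpha$, every $C^6$ circle diffeomorphism with rotation number $\alpha$ is $C^4$ conjugate to the rotation. This gives $C^4$ coordinates $(\theta,r)$ near the circle $r=0$ in which $f$ sends $\theta$ to $\theta+\alpha+O(r)$. After rescaling $r$ by a function of $\theta$, the normal derivative has modulus less than one along the circle.

On a thin annulus, $r\circ f^n$ decays exponentially. So $\nabla f^n$ is bounded, by \eqref{eq:tri}, and the chain rule shows that the second and third derivatives of $f^n$ grow at most polynomially. The functions $d_n=\theta\circ f^{n+1}-\theta\circ f^n-\alpha$ are thus exponentially small in $C^0$ and polynomially bounded in $C^3$. By interpolation, they are exponentially small in $C^2$. Hence $\Theta=\theta+\sum_{n\ge0}d_n$ is $C^2$. It equals $\theta$ on the circle and satisfies $\Theta\circ f=\Theta+\alpha$. Shrinking the annulus and rescaling $r$ completes the proof. \qed

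\subsection{The network}
Let $\Phi$ be given by \eqref{eq:task}. The network depends on a small parameter $h>0$. Fix $\kappa<1$ larger than the moduli of the roots of $\zeta^2-c_1\zeta+c_2$. Let $\ell_\kappa$ be the space of sequences with norm $\sup_n\kappa^{-n}|v_n|$.

We say that a signal \emph{converges in} $\ell^\infty$, or in $\ell_\kappa$, if it converges in that space as $h\to0$, uniformly over input sequences in $U$, together with its derivative with respect to $u\in\ell^\infty$.

\paragraph{Delays.}
Given a signal $v_n$, add a neuron with pre-activation $-c_1y_{n-1}+c_2y_{n-2}+hv_n$. Then $x_n=y_n/h$ satisfies
\begin{equation}\label{eq:relay}
x_n=v_n+\sigma_h(v_n-c_1x_{n-1}+c_2x_{n-2}),\qquad \sigma_h(t)=\sigma(ht)/h-t .
\end{equation}
Here $\sigma_h(0)=0$, and $\sigma_h'=O(h^2)$ on bounded sets. By induction on $n$, if $v$ converges in either space, then $x-v$ and its derivative are $O(h^2)$ in that space. So the signal $x_{n-1}$ converges to the limit of $v$, delayed by one step. In particular, we obtain signals that converge in $\ell^\infty$ to $u_{n-1},\dots,u_{n-L-1}$.

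\paragraph{Pulses.}
Take $v\equiv1$ in \eqref{eq:relay}. This recursion has a fixed point $x_\infty=1+O(h^2)$, and for $n\ge1$,
\[
|x_n-x_\infty|\le O(h^2)\big(|x_{n-1}-x_\infty|+|x_{n-2}-x_\infty|\big).
\]
Hence the signal $x_\infty-x_{n-1}$ converges in $\ell_\kappa$ to the unit pulse at time $1$. By delaying it, we obtain signals $s^k$ that converge in $\ell_\kappa$ to the unit pulse at time $k$, for $1\le k\le L+2$.

\paragraph{Sampling.}
For each $k\le L$ and $i\le d$, add two neurons with pre-activations $1+u_n^i+hs_n^k$ and $1+u_n^i$. Let $\chi_n$ be the difference of their states, divided by $h$. Then
\[
\chi_n-c_1\chi_{n-1}+c_2\chi_{n-2}=\big(\sigma(1+u_n^i+hs_n^k)-\sigma(1+u_n^i)\big)/h .
\]
The right side converges in $\ell_\kappa$ to a pulse of height $\sigma'(1+u_k^i)$ at time $k$. By the choice of $\kappa$, the sequence $\chi$ also converges in $\ell_\kappa$. Using delays, we form a signal with the same limit as $\chi_{n-1}-c_1\chi_{n-2}+c_2\chi_{n-3}$, which is that pulse at time $k+1$. Further delays move it to time $L+1$ and to time $L+2$.

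\paragraph{Oscillators.}
An oscillator is a neuron with pre-activation $w_1y_{n-1}+w_2y_{n-2}+v_n$, where $w_1,w_2$ come from Lemma \ref{lem:osc}. Suppose first that its drive $v$ is supported at the times $L+1$ and $L+2$. Then
\[
(v_{L+1},v_{L+2})\mapsto(y_{L+2},y_{L+1})
\]
is a diffeomorphism from $\R^2$ onto $Q$. Let $v^0$ be the preimage of the point $(\Theta,r)=(0,0)$, and let $v^1$ be a direction at $v^0$ in which $\Theta$ has non-zero derivative.

For each $k\le L$ and $i\le d$, we add an oscillator whose drive converges in $\ell_\kappa$ to the pair of pulses
\[
v^0+\nu\,\sigma'(1+u_k^i)\,v^1 .
\]
We also add a reference oscillator with limiting drive $v^0$. All of these have the same weights $w_1,w_2$. Since $\sigma''\ne0$ on $[1,2]$, we can fix $\nu>0$ so small that the following holds in the limit. At time $L+2$ we have $|r|\le1/4$, and the phase is $\Theta=\varphi(u_k^i)$ for a $C^2$ embedding $\varphi:[0,1]\to\T$. The phase difference to the reference then equals $\varphi(u_k^i)$ at all later times.

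For each component $\omega_j$ of $\omega$, choose an integer $k_j$ and values $\alpha_j,\alpha_j'$ allowed by Lemma \ref{lem:osc} with $k_j(\alpha_j-\alpha_j')=\omega_j$. This is possible for large $k_j$, because the allowed values have full measure in $I$. We add oscillators with these two rotation numbers, each with its own limiting drive $v^0$. In the limit, $k_j$ times their phase difference at time $n\ge L+2$ is $(n-L-2)\omega_j$.

We now check that these limits are uniform in time. Up to time $L+2$, the state of each oscillator converges together with its derivative. Afterwards, as long as the state is in $|r|\le3/4$ and $v_n$ is small, one step has the form
\[
(\Theta,r)\mapsto(\Theta+\alpha,\ R(\Theta,r))+O(|v_n|),
\]
where the error is measured in $C^1$. The sum over $n>L+2$ of $|v_n|$ tends to zero with $h$. So does the sum of the norms of the derivatives of $v_n$ with respect to $u$. Hence the state stays in $|r|\le1/2$, and its Jacobians have the form \eqref{eq:tri}. It follows that the derivative of the state with respect to $u\in\ell^\infty$ is bounded uniformly in $n$ and $h$. Summing the errors in the first coordinate, and their derivatives, shows that all phases converge together with their derivatives, uniformly in $n\ge L+2$.

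\paragraph{Readout.}
Extend $\varphi^{-1}$ to a real-valued $C^1$ function on $\T$. There is then a $C^1$ function $\Psi$ of the phases at time $n-1$, the delayed inputs and $u_n$, whose value in the limit $h\to0$ is
\[
\Phi_n-c_1\Phi_{n-1}+c_2\Phi_{n-2},\qquad n\ge L+3 .
\]
We regard $\Psi$ as a function of finitely many signals, namely the oscillator states and the inputs just listed. It is defined on a compact product of annuli and intervals. By \cite{Ho}, it can be approximated there in $C^1$ by a finite sum $\sum_le_l\,\sigma(a_n^l)$, where the $a_n^l$ are signals and $e_l\in\R$. Add neurons $y^l$ with these pre-activations, and put $o_n=\sum_le_ly_n^l$. Then
\[
o_n-c_1o_{n-1}+c_2o_{n-2}=\sum_le_l\,\sigma(a_n^l).
\]
For $n\ge L+3$, the error $o_n-\Phi_n$ thus satisfies an exponentially stable linear recursion. Its forcing is as small as we like, together with its derivative with respect to $u\in\ell^\infty$, once $h$ and the $C^1$ approximation error are small. The contribution of its initial values decays exponentially in the same norm. The norm dual to $\ell^\infty$ is the $\ell^1$ norm, so this gives the estimate of Theorem \ref{thm:univ} for all large $n$.

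\subsection{Gradient stability}
Fix the network. Perturb a state reached at any time $k\ge0$ by at most $2\delta$, and continue with arbitrary inputs.

The delay, pulse and sampling neurons form a finite feed-forward cascade with bounded coupling derivatives. Each of them is exponentially contracting in its own two variables. For the sampling neurons this follows from \eqref{eq:hyp}. For the others it follows from \eqref{eq:relay}, on a fixed neighborhood of the unperturbed trajectory. So, for small $\delta$, the perturbation of the cascade and its Jacobian decay exponentially in $n-k$, uniformly in $k$ and in the inputs.

The drive of each oscillator therefore changes by $O(\delta)$ in $\ell^1$. For small $\delta$, the oscillator lies in $|r|\le3/4$ from time $\max(k,L+2)$ on, and its Jacobians again have the form \eqref{eq:tri} with uniform constants. The at most $L+2$ earlier steps contribute a bounded factor. The derivative of an oscillator with respect to the cascade is a sum of these bounded products multiplied by exponentially decaying terms, so it is bounded too.

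Finally, the readout neurons are stable linear filters of functions with bounded derivatives, and they feed into no other neuron. Thus $\partial X_n/\partial X_k$ is uniformly bounded. Every point within $\delta$ of $\cX$ is within $2\delta$ of a reachable state, so \eqref{eq:gs} holds. \qed

\end{document}
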